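\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\mT}{\mathcal{T}}

\begin{document}

\title{\emph{\Large Establishing the Geodesic Convexity of Eigenvalue Penalties\\
using Triangular Factors and Plane Rotations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many penalties on a covariance matrix $\Sigma$ depend only on its eigenvalues. For such a penalty,
\cite{TY} showed that geodesic convexity in $\Sigma$, convexity in $\log\Sigma$, and convexity in the
logarithms of the eigenvalues are the same property, and likewise for strict convexity. Their proof
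combines a log-majorization inequality, the convex hull description of majorization, a theorem of Davis,
and a further argument for strictness. We give a short proof of the full theorem which needs none of these.
When the midpoint of a geodesic is diagonal, it is the product of triangular factors of the two endpoints,
so its log-eigenvalues are exactly the average of two vectors read off from those factors. What remains is
settled by diagonalizing a $2\times2$ block. The same argument covers convexity in $\log\Sigma$, and in both
cases it yields strict convexity directly.
\end{abstract}

\noindent
\textbf{Keywords:} Cholesky factorization; geodesic convexity; Jacobi rotation; penalized covariance matrices.

\section{Introduction and Motivation} \label{Sec:Intro}
Let $S_n$ be the sample covariance matrix of $n$ observations in $\R^q$. A common way to stabilize $S_n$ is to
choose a penalty $F$ and a weight $\eta\ge0$, and to minimize
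\begin{equation} \label{eq:pen}
\tr(\Sigma^{-1}S_n)+\log\det\Sigma+\eta F(\Sigma)
\end{equation}
over the symmetric positive definite matrices $\Sigma>0$. \cite{DT}, for instance, take
$F(\Sigma)=\|\log\Sigma\|_F^2$, the squared Frobenius norm of the matrix logarithm. This penalty is visibly
convex in $\log\Sigma$, whereas the first two terms of \eqref{eq:pen} are geodesically convex, or g-convex
\citep{Wiesel}. The main theorem of \citet[Theorem 3.1]{TY} reconciles the two notions. If $F$ is a symmetric
function $f$ of the log-eigenvalues of $\Sigma$, then each of them is equivalent to the convexity of $f$,
and the same is true of their strict versions.

The proof of Tyler and Yi has four ingredients. The first, quoted from \cite{SH}, is that along a
geodesic $\Sigma_t$ the decreasingly ordered eigenvalues satisfy
\begin{equation} \label{eq:maj}
\log\lambda(\Sigma_t)\prec(1-t)\log\lambda(\Sigma_0)+t\log\lambda(\Sigma_1).
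\end{equation}
Here $\prec$ denotes majorization: each leading partial sum on the left is at most the corresponding sum on the
right, and the totals agree. The second is that a vector majorized by $y$ is a convex combination of permutations
of $y$ \citep{Rado,Ando}. The third is the theorem of \cite{Davis} that a symmetric convex function of the
eigenvalues of a symmetric matrix is convex in the matrix. The fourth is an analysis of equality, which is carried out
for geodesics using the strict g-convexity of the trace, and is left to analogy for $\log\Sigma$.

Other proofs of the separate ingredients are available. Inequality \eqref{eq:maj} can be obtained from
antisymmetric tensor powers \citep{Bhatia}, from the inequality of \cite{Horn} for the singular values of a
product, or from extremal formulas for determinants of compressions. The last method was recently taken much
further by \cite{Zhou}. Davis's theorem has been reproved through convex conjugates by \cite{Lewis}, and through
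smoothing and second order perturbation theory by \cite{Rivin}; see \cite{Voss} for a recent account. Substituting
any of these leaves the four steps in place.

Our aim is to replace the four steps by one identity and one elementary lemma. The model is the usual proof of
Davis's theorem. If the average of two symmetric matrices is diagonal, then its eigenvalues are the averages of their
diagonal entries, and so one only has to compare each matrix with its own diagonal. We observe that
this has an exact counterpart for geodesics, in which the diagonals of the endpoints are replaced by the diagonals
of their Cholesky factors, taken in opposite orders. In both settings the comparison with the diagonal then comes
down to a matrix of order two. Apart from continuity and compactness, the proof uses only the spectral theorem, the Cholesky
factorization and the singular value decomposition of a $2\times2$ matrix. It involves no majorization, doubly
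stochastic matrices, tensor powers, min-max formulas or derivatives.

The identity for geodesic midpoints is given in section \ref{Sec:Geo}. Section \ref{Sec:Inv} states the theorem and
the comparison lemma, and describes their relation to earlier work. The lemma and the theorem are proved in the appendix.

\section{Geodesics and their Midpoints} \label{Sec:Geo}
Two matrices $\Sigma_0,\Sigma_1>0$ of order $q$ are joined by the \emph{geodesic} and by the \emph{log-linear path},
given for $0\le t\le1$ by
\[
\Sigma_t=\Sigma_0^{1/2}\{\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\}^t\Sigma_0^{1/2}
\qquad\mbox{and}\qquad
\Sigma_t=\exp\{(1-t)\log\Sigma_0+t\log\Sigma_1\}
\]
respectively. A real valued function $F$ is \emph{g-convex} if
\begin{equation} \label{eq:conv}
F(\Sigma_t)\le(1-t)F(\Sigma_0)+tF(\Sigma_1),\qquad 0<t<1,
\end{equation}
along all geodesics, and is \emph{convex in $\log\Sigma$} if \eqref{eq:conv} holds along all log-linear paths.
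Either property is called \emph{strict} if equality in \eqref{eq:conv} requires $\Sigma_0=\Sigma_1$.

As is well known, the geodesics are precisely the paths $\Sigma_t=Be^{t\Delta}B^\tran$ with $B$ non-singular and $\Delta$
diagonal. To pass between the two forms, write $B=\Sigma_0^{1/2}P$ with $P$ orthogonal and
$\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}=Pe^{\Delta}P^\tran$. It follows that both families of paths are closed under
$\Sigma_t\mapsto H\Sigma_tH^\tran$ for orthogonal $H$, and under restriction to a subinterval rescaled to $[0,1]$.
Also, a path of either kind is one-to-one when $\Sigma_0\ne\Sigma_1$.

Let $\mT$ be the group of upper triangular matrices of order $q$ with positive diagonal entries. For $T\in\mT$ put
\[
\ell(T)=(\log T_{11}^2,\ldots,\log T_{qq}^2).
\]
The diagonals of upper triangular matrices multiply, and so $\ell(T_1T_0)=\ell(T_1)+\ell(T_0)$. For $a\in\R^q$ we write
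$\diag(e^a)$ for the diagonal matrix with entries $e^{a_1},\ldots,e^{a_q}$.

\begin{lemma} \label{Lem:mid}
If a geodesic has midpoint $\Sigma_{1/2}=\diag(e^a)$, then there are $T_0,T_1\in\mT$ such that
\[
\Sigma_0=T_0^\tran T_0,\qquad \Sigma_1=T_1T_1^\tran\qquad\mbox{and}\qquad \ell(T_0)+\ell(T_1)=2a.
\]
\end{lemma}

\noindent
Indeed, let $\Sigma_0=T_0^\tran T_0$ be the Cholesky factorization and set $T_1=\Sigma_{1/2}T_0^{-1}\in\mT$. The form
$\Sigma_t=Be^{t\Delta}B^\tran$ gives $\Sigma_1=\Sigma_{1/2}\Sigma_0^{-1}\Sigma_{1/2}=T_1T_1^\tran$, and
$\ell(T_0)+\ell(T_1)=\ell(\Sigma_{1/2})=2a$.

The lemma has a statistical reading. Take the principal components of $\Sigma_{1/2}$ as variables. The variance of
the $j$th one under $\Sigma_{1/2}$ is then the geometric mean of two residual variances. One comes from regressing it
on the earlier variables under $\Sigma_0$, and the other from regressing it on the later variables under $\Sigma_1$.

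\section{Convexity of Orthogonally Invariant Functions} \label{Sec:Inv}
From now on $F$ is a real valued function on $\Sigma>0$ which is \emph{orthogonally invariant}, meaning that
$F(H\Sigma H^\tran)=F(\Sigma)$ whenever $H$ is orthogonal. Define
\[
f(a)=F(\diag(e^a)),\qquad a\in\R^q.
\]
Permutation matrices are orthogonal, so $f$ is symmetric in its arguments, and the spectral theorem gives
$F(\Sigma)=f(\log\lambda(\Sigma))$. No regularity is assumed of $F$.

\begin{theorem}[\citealp{TY}] \label{Thm:main}
The following statements are equivalent, and they remain so if convexity is replaced by strict convexity in all three. \\[2pt]
\begin{tabular}{rl}
(i) & $F$ is g-convex. \\
(ii) & $F$ is convex in $\log\Sigma$. \\
(iii) & $f$ is convex on $\R^q$.
\end{tabular}
\end{theorem}

Besides Lemma \ref{Lem:mid}, the proof needs only the following comparison of a matrix with its diagonal.
For a symmetric matrix $A$, let $d(A)=(A_{11},\ldots,A_{qq})$.

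\begin{lemma} \label{Lem:diag}
If $f$ is strictly convex, then \\[2pt]
\begin{tabular}{rl}
(a) & $f(d(A))\le F(e^A)$ for every symmetric $A$, with equality only if $A$ is diagonal, and \\
(b) & $f(\ell(T))\le F(TT^\tran)=F(T^\tran T)$ for every $T\in\mT$, with equality only if $T$ is diagonal.
\end{tabular}
\end{lemma}

The inequalities in Lemma \ref{Lem:diag} are classical, although we prove them in full. In terms of
majorization, (a) is due to \cite{Schur} and (b) to \cite{Weyl}, and they appear side by side in the linear and
nonlinear convexity theorems of \cite{Kostant}. Our proof borrows the device by which \cite{Wilf} proved the spectral
theorem, namely to take an extremal matrix in a compact set and show that a Jacobi rotation would improve it unless it
is diagonal. For (b) we use the two-sided rotations of \cite{Kog}, whose application to triangular matrices is familiar
in numerical analysis \citep{CVV}. Changing two coordinates while keeping their sum fixed is the transfer
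argument found in \cite{HLP}. What we have not seen before is the use of Lemma \ref{Lem:mid} in place of
\eqref{eq:maj}, and the resulting common proof of all parts of Theorem \ref{Thm:main}.

The matrix results on which the earlier proof rests now become consequences. Taking $f$ to be the sum of the $k$ largest
coordinates, and then $f(a)=-\sum_ja_j$, gives \eqref{eq:maj}. Taking $f(a)=\sum_je^{a_j}$ gives the strict g-convexity
of the trace. The equivalence of (ii) and (iii) is Davis's theorem for real symmetric matrices, together with its strict form.

\section{Appendix: Proofs}

\subsection*{\small\emph{Proof of Lemma \ref{Lem:diag}}}
Say that $y\in\R^q$ is a \emph{spread} of $x$ if it arises by replacing two coordinates $x_i,x_j$ with two numbers
having the same sum, one of which exceeds both $x_i$ and $x_j$. Then $x$ lies strictly between $y$ and the vector
obtained from $y$ by exchanging these two coordinates. As $f$ is symmetric and strictly convex, $f(x)<f(y)$.

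(a) Let $X$ range over the compact set of matrices $HAH^\tran$ with $H$ orthogonal. Being convex on $\R^q$, $f$ is
continuous, so $f(d(X))$ attains a maximum. At any diagonal $X$ its value is $F(e^X)=F(e^A)$. Both claims therefore follow
once we show that a non-diagonal $X$ is never a maximizer.

Suppose $X_{ij}\ne0$ with $i<j$, and conjugate $X$ by a rotation of the coordinates $i,j$ which diagonalizes the
$2\times2$ block in these rows and columns. On the diagonal, this only replaces $X_{ii},X_{jj}$ with the eigenvalues of the block,
\[
\tfrac12(X_{ii}+X_{jj})\pm\{\tfrac14(X_{ii}-X_{jj})^2+X_{ij}^2\}^{1/2}.
\]
The new diagonal is a spread of $d(X)$, so $X$ is not a maximizer.

(b) The matrices $TT^\tran$ and $T^\tran T$ have the same eigenvalues, so $F$ agrees on them. Let $X$ range over the members
of $\mT$ of the form $UTV$ with $U,V$ orthogonal. This set is compact: every $UTV$ is non-singular, so it belongs to
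$\mT$ as soon as it is upper triangular with non-negative diagonal. At any diagonal $X$ we have
$f(\ell(X))=F(XX^\tran)=F(TT^\tran)$. So it again suffices to show that a non-diagonal $X$ does not maximize $f(\ell(X))$.

Choose $X_{ij}\ne0$ with $i<j$ and with $j-i$ as small as possible. The singular values $\sigma_1\ge\sigma_2>0$ of the block
\[
\begin{pmatrix}X_{ii}&X_{ij}\\0&X_{jj}\end{pmatrix}
\]
have product $X_{ii}X_{jj}$. Moreover $\sigma_1>\max\{X_{ii},X_{jj}\}$, since $\sigma_1$ is at least the length of
each row and each column of the block. Multiply $X$ on the left and on the right by orthogonal matrices acting only on the
coordinates $i,j$, so as to turn the block into $\diag(\sigma_1,\sigma_2)$, and call the result $Y$.

Outside the block, this operation only applies a linear map to each of the pairs $(X_{ik},X_{jk})$ and $(X_{ki},X_{kj})$, $k\ne i,j$.
If $k<i$ or $k>j$, the two entries of a pair lie on the same side of the diagonal. If $i<k<j$, one lies below the diagonal and
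the other vanishes by the choice of $i,j$. Thus any pair with an entry below the diagonal is $(0,0)$, and remains so.
Hence $Y\in\mT$ and $\ell(Y)$ is a spread of $\ell(X)$, so $X$ is not a maximizer. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:main}}}
For $x,y\in\R^q$, the path $\diag(e^{(1-t)x+ty})$ is both geodesic and log-linear. So each of (i) and (ii) implies (iii),
and likewise in the strict case.

Conversely, suppose first that $f$ is strictly convex, and let $\Sigma_t$ be a path of either kind with $\Sigma_0\ne\Sigma_1$.
After conjugating the path by an orthogonal matrix, we may assume that $\Sigma_{1/2}=\diag(e^a)$. For $k=0,1$, put
\[
z_k=\begin{cases}
d(\log\Sigma_k)&\mbox{for a log-linear path,}\\
\ell(T_k)&\mbox{for a geodesic, with $T_k$ as in Lemma \ref{Lem:mid}.}
\end{cases}
\]
In both cases $z_0+z_1=2a$, and so convexity and Lemma \ref{Lem:diag} give
\[
2F(\Sigma_{1/2})=2f(a)\le f(z_0)+f(z_1)\le F(\Sigma_0)+F(\Sigma_1).
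\]
Equality in the first inequality requires $z_0=z_1$, and equality in the second requires $\Sigma_k=\diag(e^{z_k})$ for $k=0,1$.
Since $\Sigma_0\ne\Sigma_1$, at least one of the two is strict.

To pass from $1/2$ to general $t$, let $\phi(t)=F(\Sigma_t)-(1-t)F(\Sigma_0)-tF(\Sigma_1)$, which is continuous because $f$ and the
ordered eigenvalues are. Applying the midpoint inequality to subintervals gives $2\phi(t)<\phi(t-h)+\phi(t+h)$ for $0<t<1$ and
small $h>0$. So the maximum of $\phi$ on $[0,1]$ is attained only at the endpoints, where $\phi=0$. Thus \eqref{eq:conv}
holds strictly, which proves the strict forms of (i) and (ii).

Finally, if $f$ is only convex, apply this result to $F(\Sigma)+\epsilon\|\log\Sigma\|_F^2$, which corresponds to the
strictly convex function $f(a)+\epsilon\sum_ja_j^2$, and let $\epsilon\downarrow0$ in \eqref{eq:conv}. \qed

\end{document}
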